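\documentclass[11pt]{article}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage{enumitem}
\usepackage[top=2cm,bottom=2cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
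\newcommand{\ee}{\mathrm{e}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\J}{\operatorname{J}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\providecommand{\abs}[1]{\left|#1\right|}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\providecommand{\innp}[1]{\left\langle#1\right\rangle}
\providecommand{\lr}[1]{\left(#1\right)}

\begin{document}

\title{Minimax Rates of Deterministic Resolvent Methods with Large Regularization Coefficients under Rockafellar's Lipschitz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask how much the convergence rates of generalized proximal point algorithms can be improved by arbitrary deterministic methods that evaluate the same resolvents. The Hilbert space is infinite-dimensional, the inverse of the monotone operator is globally Lipschitz continuous at $0$ with known modulus $\alpha$, and the regularization coefficients $c_k$ are nondecreasing. If $c_0\geq100\alpha$, then the best worst-case relative error after $N$ evaluations is $\prod_{k<N}\alpha/\sqrt{c_k^2+4\alpha^2}$, up to a factor $\exp\big(O(1+\sum_{k<N}\alpha^4/c_k^4)\big)$. Rockafellar's bound has $\alpha^2$ in place of $4\alpha^2$. For every nondecreasing sequence $(c_k)$, the classical proximal point algorithm is optimal up to a constant factor if and only if $\sum_k c_k^{-2}<\infty$. The lower bound cannot be obtained from affine operators. It rests on an extension theorem for monotone sets that preserves the Lipschitz condition.
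\end{abstract}

\section{Introduction}\label{sec:intro}

In all that follows,
\begin{align*}
\text{$\HH$ is a real Hilbert space,}
\end{align*}
whose inner product and norm are written $\innp{\cdot,\cdot}$ and $\norm{\cdot}$.

For $\alpha>0$, let $\MM_\alpha$ be the class of maximally monotone operators $A:\HH\to2^{\HH}$ that have a zero $\bar x$ satisfying
\begin{align}\label{eq:class}
(\forall (p,w)\in\gra A)\quad \norm{p-\bar x}\leq\alpha\norm{w}.
\end{align}
This is the global form of Rockafellar's condition that $A^{-1}$ be Lipschitz continuous at $0$ \cite{Rockafellar1976}. The exact \emph{generalized proximal point algorithm} approximates $\bar x$ by
\begin{align}\label{eq:GPPA}
(\forall k\in\NN)\quad x_{k+1}=(1-\lambda_k)x_k+\lambda_k\J_{c_kA}x_k,
\end{align}
with \emph{relaxation coefficients} $\lambda_k\in\left]0,2\right[$ and \emph{regularization coefficients} $c_k>0$. Building on \cite{GuYang2019,Rockafellar1976,TaoYuan2018}, Ouyang \cite{Ouyang2022} obtained $Q$-linear convergence factors for \eqref{eq:GPPA} when both coefficients vary. The product of the first $N$ factors is smallest for $\lambda_k\equiv1$, where it equals
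\begin{align}\label{eq:PN}
P_N:=\prod_{k=0}^{N-1}\frac{\alpha}{\sqrt{c_k^2+\alpha^2}}.
\end{align}
A rotation of the plane shows that no choice of $(\lambda_k)_{k\in\NN}$ does better. That example says nothing about methods with memory, which find its zero after two evaluations.

\emph{Our aim is to determine how far \eqref{eq:PN} can be lowered by any deterministic method whose $k$th resolvent has a regularization coefficient at most $c_k$.}

Let $E_N$ be the smallest worst-case error over $\MM_\alpha$ that such a method can achieve with $N$ evaluations from an initial error at most $1$. Suppose that $\HH$ is infinite-dimensional and that $(c_k)_{k\in\NN}$ is nondecreasing, as in \cite[Theorem~2]{Rockafellar1976}. We prove the following.
\begin{itemize}
\item[\textbf{R1:}] If $c_0\geq100\alpha$, then for every method there is one operator in $\MM_\alpha$ on which, for all $N$, the relative error is at least $\prod_{k<N}\alpha\,(c_k^2+4\alpha^2+41\alpha^4/c_k^2)^{-1/2}$ (Theorem~\ref{thm:lower}).
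\item[\textbf{R2:}] An explicit method that uses $\alpha$ and one step of memory nearly attains this bound (Theorem~\ref{thm:upper}). If $c_0\geq100\alpha$ and $S_N:=\sum_{k<N}(\alpha/c_k)^4$, then (Theorem~\ref{thm:main})
\begin{align*}
\ee^{-21S_N}\prod_{k=0}^{N-1}\frac{\alpha}{\sqrt{c_k^2+4\alpha^2}}\leq E_N\leq3\ee^{9S_N}\prod_{k=0}^{N-1}\frac{\alpha}{\sqrt{c_k^2+4\alpha^2}}.
\end{align*}
\item[\textbf{R3:}] With no restriction on $c_0$, we have $\inf_NE_N/P_N>0$ if $\sum_kc_k^{-2}<\infty$, and $E_N/P_N\to0$ otherwise (Theorem~\ref{thm:iff}).
\end{itemize}
In particular, when $c_k$ grows linearly or geometrically, no deterministic method improves the superlinear worst-case rate \eqref{eq:PN} by more than a constant factor.

Section~\ref{sec:prelim} contains definitions, known facts, and a scalar inequality. In Section~\ref{sec:extension} we give a condition under which prescribed resolvent values come from an operator in $\MM_\alpha$. Section~\ref{sec:lower} uses it to prove the lower bound. The matching method and the comparison with \eqref{eq:GPPA} are in Section~\ref{sec:optimal}, and Section~\ref{sec:conclusion} lists what remains open. Related work is discussed in remarks next to the results.

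We write $\NN:=\{0,1,2,\ldots\}$ and $t_+:=\max\{t,0\}$. The imaginary unit is $\ii$, and $\ell^2$ is the real space of square-summable sequences. The graph and range of $A$ are $\gra A$ and $\ran A$, and $\J_{cA}:=(\Id+cA)^{-1}$. Other terminology follows \cite{BC2017}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Monotone operators and resolvent methods}

\begin{fact}\label{fact:monotone}{\rm\cite[Chapters~20 and 21]{BC2017}}
Let $A:\HH\to2^{\HH}$ be monotone. Then the following hold.
\begin{enumerate}
\item $A$ has a maximally monotone extension.
\item $A$ is maximally monotone if and only if $\ran(\Id+A)=\HH$.
\item If $A$ is maximally monotone and $A^{-1}$ maps bounded sets to bounded sets, then $\ran A=\HH$.
\end{enumerate}
\end{fact}

\begin{definition}\label{def:method}
Let $(c_k)_{k\in\NN}$ be positive. A \emph{resolvent method} assigns to every $k\in\NN$ and every $(p_0,\ldots,p_{k-1})\in\HH^k$ an \emph{estimate} $y_k\in\HH$, a \emph{query} $x_k\in\HH$, and a number $\gamma_k\in\left]0,c_k\right]$. It is run on $A$ by setting $p_k:=\J_{\gamma_kA}x_k$. We put
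\begin{align*}
E_N:=\inf\ \sup\big\{\norm{y_N-\bar x}~:~A\in\MM_\alpha,\ 0\in A\bar x,\ \norm{y_0-\bar x}\leq1\big\},
\end{align*}
where the infimum is over all resolvent methods.
\end{definition}

A method may depend on $\alpha$ and on the whole sequence $(c_k)_{k\in\NN}$. No continuity or linear span condition is imposed.

\begin{remark}\label{rem:scale}
We have $A\in\MM_\alpha$ if and only if $\alpha A\in\MM_1$, and $cA=(c/\alpha)(\alpha A)$. Hence we may assume that $\alpha=1$ after replacing $c_k$ by $c_k/\alpha$.
\end{remark}

\begin{fact}\label{fact:GPPA}{\rm\cite[Theorem~3.12(ii)]{Ouyang2022}; see also \cite[Theorem~3.1]{GuYang2019}}
Let $A\in\MM_1$ have the zero $\bar x$. Then \eqref{eq:GPPA} satisfies $\norm{x_{k+1}-\bar x}\leq\rho_k\norm{x_k-\bar x}$, where
\begin{align*}
\rho_k^2:=\max\left\{\lr{1-\frac{\lambda_kc_k}{1+c_k}}^2,\ 1-\frac{\lambda_k(2-\lambda_k)c_k^2}{1+c_k^2}\right\}.
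\end{align*}
For $\lambda_k=1$, this is $\rho_k^2=1/(1+c_k^2)$.
\end{fact}

\begin{example}\label{ex:rotation}{\rm\cite{GuYang2019,TaoYuan2018}}
Identify a plane in $\HH$ with $\CC$. Let $A\in\MM_1$ be multiplication by $\ii$ on this plane and the identity on its orthogonal complement. On the plane, a step of \eqref{eq:GPPA} multiplies $x_k$ by $(1+\ii(1-\lambda_k)c_k)/(1+\ii c_k)$, whose modulus is at least $(1+c_k^2)^{-1/2}$. So, if $\dim\HH\geq2$, then $P_N$ is exactly the best worst-case relative error of \eqref{eq:GPPA}.
\end{example}

\subsection{Complex notation}

Let $\GG$ be a real Hilbert space and let $\GG_\CC:=\GG+\ii\GG$. We denote by $F\cdot G$ the complex \emph{bilinear} extension of the inner product, and we write $F^2:=F\cdot F$. A pair $(p,w)\in\GG\times\GG$ is identified with $F=w-\ii p$. Then
\begin{align}\label{eq:square}
\Re F^2=\norm{w}^2-\norm{p}^2\quad\text{and}\quad\sigma(F):=\innp{p,w}=-\tfrac12\Im F^2.
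\end{align}
Thus one complex quadratic form expresses both \eqref{eq:class}, for $\alpha=1$ and $\bar x=0$, and monotonicity. For $\omega\in\CC\smallsetminus\{0\}$, we have
\begin{align}
\Re(\omega F^2)&=(\Re\omega)\Re F^2+2(\Im\omega)\sigma(F),\label{eq:omega}\\
\Re(F\cdot G)-\tfrac12\Re(\omega F^2)&=\tfrac12\Re(G^2/\omega)-\tfrac12\Re\big(\omega(F-G/\omega)^2\big).\label{eq:complete}
\end{align}

\begin{lemma}\label{lem:line}
Let $\omega$ and $\nu$ be nonzero complex numbers with arguments in $\left[0,\pi\right[$ and $\left]0,\pi/2\right]$, respectively, and let $X\in\GG_\CC$. Then there exists $u\in\GG$ such that $\Re\big(\omega(\nu u+X)^2\big)\geq0$.
\end{lemma}

\begin{proof}
Let $\phi:=\arg\omega$. Since $\Im(\ee^{\ii\phi/2}\nu)\neq0$, we can choose $u$ so that $v:=\ee^{\ii\phi/2}(\nu u+X)$ lies in $\GG$. Then $\omega(\nu u+X)^2=\abs{\omega}\norm{v}^2$.
\end{proof}

\subsection{Miscellany}

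\begin{fact}\label{fact:minimax}{\rm\cite{Fan1953}}
Let $X$ be a nonempty convex set and let $Y$ be a nonempty compact convex subset of a Euclidean space. If $L:X\times Y\to\RR$ is convex in the first variable and affine in the second, then $\inf_X\max_YL=\sup_Y\inf_XL$.
\end{fact}

For $c\geq100$, define
\begin{align}\label{eq:param}
\delta(c):=\frac{1}{\sqrt{1+c^2}},\qquad\kappa(c):=\delta+10\delta^3,\qquad a(c):=\frac{(1+4\kappa^2)^{1/4}}{\delta}.
\end{align}
Then $\delta<1/100$, the function $\kappa$ is decreasing, and
\begin{align}\label{eq:a}
1+a^2\leq1+\frac{1+2\kappa^2}{\delta^2}=c^2+4+40\delta^2+200\delta^4\leq c^2+4+\frac{41}{c^2}.
\end{align}

The next inequality is used only in the last line of the proof of Proposition~\ref{prop:step}.

\begin{lemma}\label{lem:scalar}
Let $c\geq100$, $\gamma\in\left]0,c\right]$, and $\phi\in[0,\pi/2]$. Let $q\in\CC$ satisfy $\abs{q}\leq\sin\phi$, and set $\zeta:=1-q$ and $\Gamma:=\abs{q}-\Im(\ee^{\ii\phi}q^2)$. Then there exists $r\in\RR$ such that
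\begin{align}\label{eq:scalar}
\Re\Big(\ee^{\ii\phi}\big((\gamma-\ii)r-a\zeta\big)^2\Big)+\Re\big(\ee^{\ii\phi}(1-2\ii\kappa)\zeta^2\big)\leq2\kappa a^2\Gamma.
\end{align}
\end{lemma}

\begin{proof}
We first note that
\begin{align}\label{eq:Gamma}
\Gamma\geq\abs{q}(1-\abs{q})\geq0\quad\text{and}\quad\Gamma\geq(\Im q)^2.
\end{align}
For the second claim, write $q=\abs{q}\ee^{\ii\beta}$. Because $\abs{q}\leq\sin\phi$ and $\sin\phi\sin(\phi+2\beta)=\cos^2\beta-\cos^2(\phi+\beta)$, we have $\abs{q}\sin(\phi+2\beta)\leq\cos^2\beta$. Hence $\Gamma\geq\abs{q}\sin^2\beta\geq(\Im q)^2$.

If $\zeta=0$, take $r=0$. Otherwise write
\begin{align*}
\zeta=\varrho\ee^{-\ii b},\qquad\gamma-\ii=\frac{\ee^{-\ii\theta}}{\sin\theta},\qquad1-2\ii\kappa=a^2\delta^2\ee^{-\ii\chi},
\end{align*}
where $0<\varrho\leq2$, $\abs{b}<\pi/2$, $0<\theta<\pi/2$, and $\chi=\arctan2\kappa$. Note that $\sin\theta\geq\delta$ and $\Im q=\varrho\sin b$. Set $\psi:=\phi-2\theta\in\left]-\pi,\pi/2\right[$ and $Y:=\sin(\theta-b)$. The first term of \eqref{eq:scalar} equals $a^2\varrho^2\Re\big(\ee^{\ii\psi}(t-\ii Y)^2\big)$, where $t$ runs through $\RR$ as $r$ does. For $t=-Y\tan(\psi/2)$ it is at most $-a^2\varrho^2Y^2$. If $\cos\psi>0$, then for $t=-Y\tan\psi$ it equals $-a^2\varrho^2Y^2/\cos\psi$. Put $\Delta:=\cos\psi$ if $\cos\psi>0$, and $\Delta:=1$ otherwise. After division by $a^2\delta^2\varrho^2$, it suffices to show that
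\begin{align}\label{eq:hH}
h:=\cos(\phi-2b-\chi)-\frac{Y^2}{\delta^2\Delta}\ \leq\ H:=\frac{2\kappa\Gamma}{\delta^2\varrho^2}.
\end{align}
Clearly $h\leq1$ and $H\geq0$. In each case below, we assume that the earlier cases do not apply.

\emph{Case~1: $\sin^2b\geq\delta/2$.} By \eqref{eq:Gamma}, $H\geq\kappa/\delta\geq1$.

From now on, $\sin^2b<1/200$, and so $\abs{b}<0.08$.

\emph{Case~2: $\theta\geq\pi/4$ or $b\leq0$.} If $\theta\geq\pi/4$, then $Y\geq1/2$. If $\theta<\pi/4$ and $b\leq0$, then $Y\geq\sin\theta$. In both situations $Y\geq\delta$, and thus $h\leq0$.

From now on, $b>0$ and $\theta<\pi/4$, so that $\Delta=\cos\psi$. Set $u:=(\sin b)/\delta$. Since $\sin\theta\leq\abs{Y}+\sin b\leq\abs{Y}+u\sin\theta$, we have
\begin{align}\label{eq:Y}
\abs{Y}\geq(1-u)_+\sin\theta.
\end{align}

\emph{Case~3: $\abs{q}\leq1-8\delta$.} Set $v:=\abs{q}/\delta$. Since $\abs{q}=|\ee^{\ii b}-\varrho|\geq\sin b$, we have $v\geq u$, and \eqref{eq:Y} gives
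\begin{align*}
h\leq1-(1-v)_+^2\leq\frac{2v}{1+v/2}.
\end{align*}
On the other hand,
\begin{align*}
\frac{\varrho^2}{1-\abs{q}}\leq\frac{(1+\abs{q})^2}{1-\abs{q}}=1+\frac{\abs{q}(3+\abs{q})}{1-\abs{q}}\leq1+\frac v2.
\end{align*}
Hence \eqref{eq:Gamma} and $\kappa\geq\delta$ yield $H\geq2v/(1+v/2)$.

From now on, $\abs{q}>0.92$.

\emph{Case~4: $\Re q\geq0$.} Then $\varrho\cos b\leq1$, and so
\begin{align*}
2(1-\abs{q})\geq1-\abs{q}^2=2\varrho\cos b-\varrho^2\geq\varrho^2(2\cos^2b-1)\geq0.99\varrho^2.
\end{align*}
By \eqref{eq:Gamma}, $\Gamma\geq0.4\varrho^2$, and therefore $H\geq1$.

\emph{Case~5: $\Re q<0$.} Set $\varepsilon:=\pi/2-\phi$ and $y:=\varepsilon/\delta$. From $\cos\varepsilon\geq\abs{q}>0.92$ we get $\varepsilon<1/2$. From $(\Im q)^2\leq0.02$ we get $-\Re q\geq0.9\geq0.45\varrho$. Since $\sin(\varepsilon/2)\geq0.49\varepsilon$ and $(1-\cos(\varepsilon/2))\sin b\leq0.005\varepsilon$, it follows that
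\begin{align*}
\Im(\ee^{-\ii\varepsilon/2}q)\geq\varrho\lr{\sin b\cos\frac\varepsilon2+0.45\sin\frac\varepsilon2}\geq\varrho\delta\lr{u+\frac y5}.
\end{align*}
Moreover, $\Gamma\geq\abs{q}^2-\Re(\ee^{-\ii\varepsilon}q^2)=2\big(\Im(\ee^{-\ii\varepsilon/2}q)\big)^2$. Hence
\begin{align*}
H\geq4\kappa\lr{u+\frac y5}^2\geq4\kappa\lr{2u+\frac{2y}5-1}.
\end{align*}
Subadditivity of $\abs{\sin}$ gives $\cos(\phi-2b-\chi)=\sin(\varepsilon+2b+\chi)\leq\delta(y+2u)+2\kappa$ and $\Delta=\sin(\varepsilon+2\theta)\leq(y+2)\sin\theta$. Using \eqref{eq:Y} and $\sin\theta\geq\delta$, we arrive at
\begin{align*}
h-H\leq(8\kappa-2\delta)(1-u)-\frac{(1-u)_+^2}{\delta(y+2)}-2(\kappa-\delta)-\lr{\frac85\kappa-\delta}y.
\end{align*}
The first two terms on the right add up to at most $(4\kappa-\delta)^2\delta(y+2)\leq10\delta^3(y+2)$. Therefore $h-H\leq10\delta^3(y+2)-20\delta^3-0.6\delta y\leq0$, which proves \eqref{eq:hH}.
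\end{proof}

\section{Extension of Monotone Sets}\label{sec:extension}

To prove a lower bound, we shall answer the queries of a method first and construct the operator afterwards. The obvious necessary conditions on the answers are not sufficient for this.

\begin{example}\label{ex:fail}
Let $e_1,e_2,e_3$ be orthonormal. The pairs $(0,0)$, $(e_3,e_1)$, $(e_3,e_2)$ form a monotone set on which $\norm{p}\leq\norm{w}$. A maximally monotone extension has convex values, so its graph contains $(e_3,\frac12(e_1+e_2))$. Hence no extension belongs to $\MM_1$.
\end{example}

Monotonicity of two points reads $\sigma(F-F')=\sigma(F)+\sigma(F')+\Im(F\cdot F')\geq0$. We ask that this inequality persist when $F\cdot F'$ is multiplied by any complex number of modulus one. We also introduce a margin, which is needed in Section~\ref{sec:lower}.

\begin{definition}\label{def:phase}
Let $s\geq0$. A set $M\subseteq\GG_\CC$ is \emph{phase monotone with margin $s$} if
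\begin{align}\label{eq:phase}
(\forall F\in M)(\forall F'\in M)\quad\abs{F\cdot F'+2\ii s}\leq\sigma(F)+\sigma(F')-2s.
\end{align}
When $s=0$, we call $M$ \emph{phase monotone}.
\end{definition}

Given finitely many points $F_j\in\GG_\CC$ and weights $(\beta_j,\xi_j)\in\RR\times\CC$ with $|\xi_j|\leq\beta_j$, we write
\begin{align}\label{eq:weights}
G:=\sum_j\xi_jF_j,\qquad\xi:=\sum_j\xi_j,\qquad\beta:=\sum_j\beta_j,\qquad\bar\sigma:=\sum_j\beta_j\sigma(F_j).
\end{align}

\begin{lemma}\label{lem:phase}
Let $s\geq0$. Then the following hold.
\begin{enumerate}
\item For $F=F'$, the inequality in \eqref{eq:phase} holds if and only if $\Re F^2=0$ and $\sigma(F)\geq s$.
\item A phase monotone set with margin $s$ also has every margin in $[0,s]$, and it is monotone.
\item If the points $F_j$ form a phase monotone set with margin $s$, and if $\omega\in\CC\smallsetminus\{0\}$ satisfies $\abs{\omega}\geq\beta$, then
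\begin{align*}
\tfrac12\Re(G^2/\omega)\leq\bar\sigma-\beta s+s\Im(\xi^2/\omega).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i): By \eqref{eq:square}, $F^2+2\ii s=\Re F^2-2\ii(\sigma(F)-s)$.

(ii): The first claim is the triangle inequality. The second follows from the case $s=0$.

(iii): We have
\begin{align*}
\abs{G^2+2\ii s\xi^2}=\Big|\sum_{j,l}\xi_j\xi_l(F_j\cdot F_l+2\ii s)\Big|\leq2\beta(\bar\sigma-\beta s),
\end{align*}
and $\bar\sigma\geq\beta s$ by (i). Divide by $2\abs{\omega}$ and use $\Re(-\ii s\xi^2/\omega)=s\Im(\xi^2/\omega)$.
\end{proof}

\begin{theorem}\label{thm:extension}
Every phase monotone set $M\subseteq\GG_\CC$ is contained in the graph of a maximally monotone operator $\widetilde A:\GG\to2^{\GG}$ such that $\norm{p}=\norm{w}$ for all $(p,w)\in\gra\widetilde A$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:phase}(i), $M\cup\{0\}$ is phase monotone. By Zorn's lemma, we may thus assume that $0\in M$ and that $M$ is maximal among phase monotone sets. In view of Lemma~\ref{lem:phase}(i)\&(ii) and Fact~\ref{fact:monotone}(ii), it suffices to show that every $x\in\GG\smallsetminus\{0\}$ equals $p+w$ for some $w-\ii p\in M$.

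For $w\in\GG$, set $F(w):=w-\ii(x-w)=(1+\ii)w-\ii x$. Then
\begin{align*}
\Re F(w)^2=2\innp{x,w}-\norm{x}^2\quad\text{and}\quad\sigma(F(w))=\innp{x,w}-\norm{w}^2.
\end{align*}
So $X:=\{w:\Re F(w)^2=0\}$ is a closed hyperplane. For $F'\in M$, the function
\begin{align*}
\psi_{F'}(w):=\abs{F(w)\cdot F'}-\sigma(F(w))-\sigma(F')
\end{align*}
is continuous, convex, and coercive. Hence $C_{F'}:=\{w\in X:\psi_{F'}(w)\leq0\}$ is weakly compact. Suppose that $w$ lies in all these sets. Then $\sigma(F(w))\geq0$, because $0\in M$. So $M\cup\{F(w)\}$ is phase monotone, and $F(w)\in M$ by maximality.

It therefore remains to prove that $\min_X\max_j\psi_{F_j}\leq0$ for any finitely many $F_j\in M$. With the notation \eqref{eq:weights}, $\max_j\psi_{F_j}(w)$ is the maximum of
\begin{align*}
L(w):=\Re(F(w)\cdot G)-\sigma(F(w))-\bar\sigma
\end{align*}
over all weights with $\beta=1$. By Fact~\ref{fact:minimax}, we need only show that $\inf_XL\leq0$ for fixed weights. Since $L$ is a strongly convex quadratic function and $X$ is given by one affine equation, there is a Lagrange multiplier $\mu\in\RR$ with
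\begin{align*}
\inf_XL=\inf_{w\in\GG}\Big(L(w)-\frac\mu2\Re F(w)^2\Big).
\end{align*}
Set $\omega:=\mu+\ii$. By \eqref{eq:omega}, \eqref{eq:complete}, and Lemma~\ref{lem:line} with $\nu=1+\ii$, the right-hand side is at most $\frac12\Re(G^2/\omega)-\bar\sigma$. This is nonpositive by Lemma~\ref{lem:phase}(iii) with $s=0$.
\end{proof}

Auxiliary coordinates allow us to treat data for which \eqref{eq:class} is strict.

\begin{corollary}\label{cor:interp}
Let $\GG:=\HH\oplus\ell^2$ and $\bar x\in\HH$. For $j\in\NN$, let $p_j,w_j\in\HH$ and $g_j\in\ell^2$. Suppose that $\{w_j-\ii(p_j-\bar x+g_j):j\in\NN\}$ is phase monotone. Then there exists $A\in\MM_1$ such that $0\in A\bar x$ and $w_j\in Ap_j$ for every $j$.
\end{corollary}

\begin{proof}
Take $\widetilde A$ from Theorem~\ref{thm:extension}. It is surjective by Fact~\ref{fact:monotone}(iii). Let $\Pi$ be the orthogonal projector of $\GG$ onto $\HH$, and define $A_0$ by
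\begin{align*}
\gra A_0:=\big\{(\bar x+\Pi v,w):(v,w)\in\gra\widetilde A,\ w\in\HH\big\}.
\end{align*}
Then $A_0$ is monotone, satisfies \eqref{eq:class} with $\alpha=1$, and has range $\HH$. Its graph contains $(\bar x,0)$ and all $(p_j,w_j)$.

Let $A$ be a maximally monotone extension of $A_0$, and let $(p,w)\in\gra A$. For $\varepsilon>0$, choose $p'\in A_0^{-1}(w+\varepsilon(p-\bar x))$. Monotonicity gives $\innp{p'-p,p-\bar x}\geq0$. Hence
\begin{align*}
\norm{p-\bar x}\leq\norm{p'-\bar x}\leq\norm{w+\varepsilon(p-\bar x)}.
\end{align*}
Letting $\varepsilon\downarrow0$, we see that $A\in\MM_1$.
\end{proof}

\begin{remark}
The combination of Zorn's lemma, weak compactness, and a minimax argument is the classical route to the theorems of Kirszbraun, Minty \cite{Minty1962}, and Debrunner and Flor \cite{DebrunnerFlor1964}. What we add is the relation \eqref{eq:phase}, which this argument preserves and which implies $\norm{p}=\norm{w}$. Failures of pairwise conditions like the one in Example~\ref{ex:fail} were observed for other intersections of operator classes in \cite{RTBG2020}. Phase monotonicity serves here only as a sufficient condition.
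\end{remark}

\section{Lower Bound for Resolvent Methods}\label{sec:lower}

The next proposition shows that any query can be answered while a prescribed part of the solution stays hidden. The origin plays the role of the solution, and $U$ contains everything that the method has seen. The answer may reveal the direction $e$ but not the direction $f$. The space $V$ holds the auxiliary coordinates.

\begin{proposition}\label{prop:step}
Let $c\geq100$, $\gamma\in\left]0,c\right]$, and $d>0$, and let $\kappa$ and $a$ be given by \eqref{eq:param}. Let $U$ and $V$ be finite-dimensional subspaces of $\GG$ and let $e,e',e'',f$ be unit vectors, all six being mutually orthogonal. Let
\begin{align*}
M\subseteq U+\ii(U+V)-\ii d(ae+f)
\end{align*}
be a finite, possibly empty, phase monotone set with margin $s:=\kappa(1+a^2)d^2$, and let $x\in U+d(ae+f)$. Then there exist $w\in U+\RR e+\RR e'$ and $g\in V+\RR e''$ such that
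\begin{align*}
M\cup\{w-\ii(x-\gamma w+g)\}
\end{align*}
is phase monotone with margin $\kappa d^2$.
\end{proposition}

\begin{proof}
By homogeneity, we assume that $d=1$. Let $F_j$ denote the elements of $M$. On the closed convex set
\begin{align*}
X:=\big\{(u,\nu,v)\in(U+\RR e)\times\RR\times V:\nu\geq\norm{u}^2\big\},
\end{align*}
define $w:=u+(\nu-\norm{u}^2)^{1/2}e'$ and $F:=w-\ii(x-\gamma w+v)$. Each $F\cdot F_j$ is affine in $(u,v)$, and
\begin{align*}
\sigma(F)=\innp{x,u}-\gamma\nu,\qquad\Re F^2=(1-\gamma^2)\nu+2\gamma\innp{x,u}-\norm{x}^2-\norm{v}^2.
\end{align*}
Let $\Psi:X\to\RR$ be the maximum of the convex functions
\begin{align*}
-\tfrac12\Re F^2,\qquad\kappa-\sigma(F),\qquad\abs{F\cdot F_j+2\ii\kappa}-\sigma(F)-\sigma(F_j)+2\kappa\quad(F_j\in M).
\end{align*}
On a sublevel set of $\Psi$, the second function bounds $\nu$ and $u$, and then the first bounds $v$. So $\Psi$ attains its minimum. It suffices to prove that this minimum is nonpositive. Indeed, at a minimizer we can then replace $v$ by $g:=v+(\Re F^2)^{1/2}e''$. This makes $\Re F^2=0$ without changing $\sigma(F)$ or any $F\cdot F_j$, and the conclusion follows from Lemma~\ref{lem:phase}(i)\&(ii).

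Give the first two functions the weights $\mu\geq0$ and $m\geq0$, and use \eqref{eq:weights} for the others. Set $\omega:=\mu+\ii(m+\beta)$. By \eqref{eq:omega}, $\Psi$ is the maximum, over all weights with $\mu+m+\beta=1$, of
\begin{align*}
L:=\Re(F\cdot G)-\tfrac12\Re(\omega F^2)-2\kappa\Im\xi+\kappa\Im\omega+\kappa\beta-\bar\sigma.
\end{align*}
By Fact~\ref{fact:minimax}, we may fix the weights and look for a point of $X$ at which $L\leq0$.

Write $\omega=\abs{\omega}\ee^{\ii\phi}\neq0$ with $\phi\in[0,\pi/2]$, and set $q:=\xi/\omega$ and $\zeta:=1-q$. Then $\abs{q}\leq\beta/\abs{\omega}\leq\sin\phi$. From \eqref{eq:complete}, Lemma~\ref{lem:phase}(iii), and $s=\kappa+\kappa a^2$, we obtain
\begin{align}\label{eq:L}
L\leq-\tfrac12\Re\big(\omega(F-G/\omega)^2\big)+\kappa\Im(\omega\zeta^2)-\kappa a^2\big(\beta-\Im(\omega q^2)\big).
\end{align}
Take $\nu=\norm{u}^2$, so that $F=(1+\ii\gamma)u-\ii(x+v)$. The square in \eqref{eq:L} splits into contributions from $U$, $V$, $\RR e$, and $\RR f$. By Lemma~\ref{lem:line}, applied with the directions $1+\ii\gamma$ and $\ii$, we can choose the $U$-component of $u$ and the vector $v$ so that $U$ and $V$ make nonpositive contributions to \eqref{eq:L}. With $r:=\innp{u,e}$, the coordinates of $F-G/\omega$ along $e$ and $f$ are $\ii\big((\gamma-\ii)r-a\zeta\big)$ and $-\ii\zeta$. Since $\beta\geq\abs{\omega}\abs{q}$, we conclude that
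\begin{align*}
\frac{2L}{\abs{\omega}}\leq\Re\Big(\ee^{\ii\phi}\big((\gamma-\ii)r-a\zeta\big)^2\Big)+\Re\big(\ee^{\ii\phi}(1-2\ii\kappa)\zeta^2\big)-2\kappa a^2\big(\abs{q}-\Im(\ee^{\ii\phi}q^2)\big).
\end{align*}
By Lemma~\ref{lem:scalar}, the right-hand side is nonpositive for some $r$.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that $\HH$ is infinite-dimensional and that $(c_k)_{k\in\NN}$ is positive and nondecreasing. Set $\bar c_k:=\max\{c_k/\alpha,100\}$. Then, for every resolvent method and every $R>0$, there exists $A\in\MM_\alpha$ whose zero $\bar x$ satisfies $\norm{y_0-\bar x}=R$ and
\begin{align}\label{eq:lower}
(\forall N\in\NN)\quad\norm{y_N-\bar x}\geq R\prod_{k=0}^{N-1}\lr{\bar c_k^{\,2}+4+\frac{41}{\bar c_k^{\,2}}}^{-1/2}.
\end{align}
\end{theorem}

\begin{proof}
Assume that $\alpha=1$, and let $\GG:=\HH\oplus\ell^2$. Set
\begin{align*}
\kappa_k:=\kappa(\bar c_k),\qquad a_k:=a(\bar c_k),\qquad R_0:=R,\qquad R_{k+1}:=\frac{R_k}{\sqrt{1+a_k^2}}.
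\end{align*}
Then $(\kappa_k)_{k\in\NN}$ is nonincreasing and $R_k\to0$. We construct answers $p_j=x_j-\gamma_jw_j$, vectors $g_j\in\ell^2$, and orthonormal vectors $e_j\in\HH$ such that, with
\begin{align*}
z_k:=y_0-\sum_{j<k}a_jR_{j+1}e_j,
\end{align*}
the following holds for every $k$.
\begin{itemize}
\item[$(\mathrm{I}_k)$] Let $v\in\GG$ have norm $R_k$ and be orthogonal to $w_j$ and to $p_j-z_k+g_j$ for all $j<k$. Then $\{w_j-\ii(p_j-z_k+g_j+v):j<k\}$ is phase monotone with margin $\kappa_kR_k^2$.
\end{itemize}
The quantities in \eqref{eq:phase} depend on such a vector $v$ only through its norm. So it is enough to verify $(\mathrm{I}_k)$ for one $v$.

Statement $(\mathrm{I}_0)$ is vacuous. Suppose that $(\mathrm{I}_k)$ holds. The answers given so far determine $y_k$, $x_k$, and $\gamma_k$. Let
\begin{align*}
U_k:=\operatorname{span}\big(\{x_j,y_j:j\leq k\}\cup\{w_j,e_j:j<k\}\big),\qquad V_k:=\operatorname{span}\{g_j:j<k\}.
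\end{align*}
Then $U_k$ contains $z_k$ and $p_0,\ldots,p_{k-1}$. Choose orthonormal $e_k,e',f\in\HH$ orthogonal to $U_k$, and a unit vector $e''\in\ell^2$ orthogonal to $V_k$. The vector $v:=R_{k+1}(a_ke_k+f)$ has norm $R_k$. Apply Proposition~\ref{prop:step} to the corresponding set in $(\mathrm{I}_k)$, with
\begin{align*}
c=\bar c_k,\qquad\gamma=\gamma_k,\qquad d=R_{k+1},\qquad e=e_k,\qquad x=x_k-z_k+v.
\end{align*}
Call the resulting vectors $w_k$ and $g_k$, and answer $p_k:=x_k-\gamma_kw_k$. Since $v-z_k=R_{k+1}f-z_{k+1}$ and $\kappa_{k+1}\leq\kappa_k$, we obtain $(\mathrm{I}_{k+1})$ for the vector $R_{k+1}f$.

Because $a_j^2R_{j+1}^2=R_j^2-R_{j+1}^2$, the sequence $(z_k)_{k\in\NN}$ has a limit $\bar x$, and $z_k-\bar x=\sum_{j\geq k}a_jR_{j+1}e_j$ has norm $R_k$ and is orthogonal to $U_k+V_k$. Taking $v=z_k-\bar x$ in $(\mathrm{I}_k)$ for every $k$, we see that $\{w_j-\ii(p_j-\bar x+g_j):j\in\NN\}$ is phase monotone. Corollary~\ref{cor:interp} provides $A\in\MM_1$ with zero $\bar x$ and $p_j=\J_{\gamma_jA}x_j$ for all $j$. Hence the constructed sequences are those of the method run on $A$. Finally, $\norm{y_0-\bar x}=R$, and $y_N-z_N\in U_N$ gives $\norm{y_N-\bar x}\geq R_N$. Now \eqref{eq:lower} follows from \eqref{eq:a}.
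\end{proof}

\begin{remark}\label{rem:lower}
\begin{enumerate}
\item Every $A\in\MM_\alpha$ is metrically subregular at its zero with constant $\alpha$, and $R$ may be arbitrarily small. So Theorem~\ref{thm:lower} limits local rates under either of the two regularity assumptions of \cite{Ouyang2022}.
\item Choosing new directions orthogonal to the past is the resisting oracle technique of Nemirovsky and Yudin \cite{NY1983}. Drori and Taylor \cite{DroriTaylor2022} build hard instances by interpolation in smooth convex minimization.
\item The closest lower bound that we know is due to Park and Ryu \cite{ParkRyu2022}. For $1/\alpha$-strongly monotone operators, which belong to $\MM_\alpha$, and for $c_k\equiv c$, they determine the optimal residual exactly. It decays with the factor $\alpha/(2c+\alpha)$, which for large $c$ is about half of the factor in \eqref{eq:lower}. Their bound is extended to higher-order oracles in \cite{JangRyu2026}, and minimax questions for Anderson acceleration are studied in \cite{JSY2026}.
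\end{enumerate}
\end{remark}

The hard instances of \cite{ParkRyu2022} are affine. No affine instance can prove Theorem~\ref{thm:lower}.

\begin{remark}\label{rem:affine}
Let $A\in\MM_1$ have an affine graph, and let $c_k\equiv c\geq100$. Then $B:=A^{-1}-\bar x$ is a monotone linear operator on $\HH$ with $\norm{B}\leq1$. Set $Q:=B(B-\frac16\Id)-\frac12(B-\Id)$. Using $\norm{B}\leq1$ at $Bu-\frac16u$ and monotonicity at $Bu-u$, we get
\begin{align*}
\norm{Qu}^2\leq\norm{Bu-\tfrac16u}^2-\tfrac56\innp{Bu,Bu-u}+\tfrac14\norm{Bu-u}^2=\tfrac5{12}\norm{Bu}^2+\tfrac5{18}\norm{u}^2\leq\tfrac{25}{36}\norm{u}^2.
\end{align*}
The operator $T:=c(B+c\Id)^{-1}$ satisfies $\norm{T}\leq1$ and $T(x-\bar x)=x-\J_{cA}x$. Moreover, $c^{-2}QT^2$ is a quadratic polynomial in $T$ with constant term $\Id$. So $\bar x+c^{-2}QT^2(x-\bar x)$ is a fixed affine combination of $x$, $\J_{cA}x$, and $\J_{cA}^2x$. On affine operators, two evaluations thus multiply the error by at most $5/(6c^2)$. The corresponding factor in \eqref{eq:lower} exceeds $1/(c^2+5)>5/(6c^2)$.
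\end{remark}

\section{Optimal Rates and Generalized Proximal Point Algorithms}\label{sec:optimal}

\subsection{Auxiliary results}

For $c>0$, define the following functions of $c$:
\begin{align}\label{eq:coeff}
\begin{aligned}
\varrho&:=\frac1{\sqrt{c^2+8}},&\xi&:=\frac{1-c\varrho}{1+c\varrho},&K&:=\frac{1+\varrho^2\xi^2}{\varrho^2+\xi^2},&W&:=\frac{1-\varrho^2}{1+\xi^2},\\
\ell&:=\frac{\xi(\xi+\ii\varrho)}{1+\ii\varrho\xi},&\eta&:=W\lr{c+\frac\xi\varrho},&\mu&:=W\lr{\xi^2+\frac{\ii\xi}\varrho},&\omega&:=KW\lr{1+\frac{\ii\xi}\varrho}.
\end{aligned}
\end{align}
The method will use only $\ell$ and $\eta$, and its convergence factor will be $K^{-1/2}$.

\begin{lemma}\label{lem:coeff}
Let $c>0$ and set $d:=\omega/(1-\ell)$. Then the following hold.
\begin{enumerate}
\item $\omega\ell=\mu$, and $d=\omega+\ii m$ for some $m>0$.
\item $\Re(\omega-\mu)=K-1$, $\Im\big(\omega(1+\ii c)\big)=K\eta$, and $\Re\big(d(1+\ii c)^2\big)=-K\eta^2$.
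\item $\Re\mu$ and $\Im\mu$ are positive decreasing functions of $c$, with $\Re\mu\leq4/c^2$ and $\Im\mu\leq4/c$.
\item $K>c^2+1$ and $K\geq c^2+4-16/c^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Since $(\varrho+\ii\xi)(\xi+\ii\varrho)=\ii(\varrho^2+\xi^2)$, we have $\omega\ell=W(\ii\xi/\varrho)(1-\ii\varrho\xi)=\mu$. Since $1-\ell=(1-\xi^2)/(1+\ii\varrho\xi)$, we have
\begin{align}\label{eq:d}
d=KW\lr{1+\frac{\ii\xi}{\varrho}\cdot\frac{1+\varrho^2}{1-\xi^2}},
\end{align}
which has the same real part as $\omega$ and a larger imaginary part.

(ii): First,
\begin{align}\label{eq:K-1}
\Re(\omega-\mu)=W(K-\xi^2)=\frac{(1-\varrho^2)(1-\xi^2)}{\varrho^2+\xi^2}=K-1.
\end{align}
The second identity is the definition of $\eta$. For the third, set $v:=c\varrho$. Then
\begin{align*}
\frac{\xi}{1-\xi^2}=\frac{1-v^2}{4v},\qquad1+\xi^2=\frac{2(1+v^2)}{(1+v)^2},\qquad v+\xi=\frac{1+v^2}{1+v}.
\end{align*}
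Hence, by \eqref{eq:d},
\begin{align*}
-\frac{\Re\big(d(1+\ii c)^2\big)}{KW}=c^2-1+\frac{(1+\varrho^2)(1-v^2)}{2\varrho^2}=\frac{(1-\varrho^2)(1+v^2)}{2\varrho^2}=\frac{W(v+\xi)^2}{\varrho^2}=\frac{\eta^2}{W}.
\end{align*}

(iii): We have $\xi=8/(\sqrt{c^2+8}+c)^2$. So $\xi$ is decreasing, $\xi\leq2/c^2$, and $\xi+1/\xi=(c^2+4)/2$. The claims follow from
\begin{align*}
\Im\mu=\frac{2(c^2+7)}{(c^2+4)\sqrt{c^2+8}}\quad\text{and}\quad\Re\mu=\varrho\xi\Im\mu.
\end{align*}

(iv): The formula for $\xi+1/\xi$ gives $c^2=2(1-\xi)^2/\xi$ and $\varrho^{-2}=2(1+\xi)^2/\xi$. Substituting in \eqref{eq:K-1}, we find
\begin{align*}
\frac{K-1}{c^2}=\frac{2+5\xi+5\xi^2+2\xi^3}{2+2\xi+4\xi^2-4\xi^3-4\xi^4}>1.
\end{align*}
Furthermore,
\begin{equation*}
c^2+8-K\leq\frac1{\varrho^2}-\frac1{\varrho^2+\xi^2}=\frac{4(1+\xi)^4}{1+2\xi(1+\xi)^2}\leq4(1+2\xi)\leq4+\frac{16}{c^2}.\qedhere
\end{equation*}
\end{proof}

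\begin{lemma}\label{lem:step}
Let $A\in\MM_1$ have the zero $\bar x$, and let $c>0$, $y\in\HH$, and $(p',w')\in\gra A$. Define
\begin{align}\label{eq:method}
\begin{aligned}
h&:=\ell\big(w'-\ii(p'-y)\big),&x&:=y+c\Re h-\Im h,\\
p&:=\J_{cA}x,\qquad w:=\tfrac1c(x-p),\qquad&y^+&:=y-\eta(w-\Re h).
\end{aligned}
\end{align}
Set $F:=w-\ii(p-\bar x)$ and $F':=w'-\ii(p'-\bar x)$. Then
\begin{align*}
K\Big(\norm{y^+-\bar x}^2+\Re(\mu F^2)\Big)\leq\norm{y-\bar x}^2+\Re(\mu F'^2).
\end{align*}
\end{lemma}

\begin{proof}
Set $u:=w-\Re h$ and $z:=y-\bar x$. We have $F=(1+\ii c)w-\ii(x-y)-\ii z$ and $\ell F'=h-\ii\ell z$. By the choice of $x$,
\begin{align}\label{eq:innovation}
F-\ell F'=(1+\ii c)u-\ii(1-\ell)z.
\end{align}
Lemma~\ref{lem:coeff}(i) gives $d(1-\ell)=\omega$, $d(1-\ell)^2=\omega-\mu$, and $d\ell=\ii m$. So Lemma~\ref{lem:coeff}(ii) yields
\begin{align*}
\Re\big(d(F-\ell F')^2\big)=-K\eta^2\norm{u}^2+2K\eta\innp{u,z}-(K-1)\norm{z}^2=\norm{z}^2-K\norm{y^+-\bar x}^2.
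\end{align*}
The same relations show that $d(F-\ell F')^2+\mu F'^2=\omega F^2+\ii m(F-F')^2$. Taking real parts, we obtain
\begin{align*}
\norm{z}^2+\Re(\mu F'^2)=K\norm{y^+-\bar x}^2+\Re(\omega F^2)+2m\,\sigma(F-F').
\end{align*}
The last term is nonnegative because $A$ is monotone. Finally, $\Re(\omega F^2)-K\Re(\mu F^2)=KW(1-\xi^2)\Re F^2\geq0$ by \eqref{eq:class}.
\end{proof}

\subsection{Optimal rates of resolvent methods}

The following method is stated for $\alpha=1$. Remark~\ref{rem:scale} gives the general case.

\begin{theorem}\label{thm:upper}
Let $A\in\MM_1$ have the zero $\bar x$, let $(c_k)_{k\in\NN}$ be positive and nondecreasing, and let $y_0\in\HH$. Set $y_1:=p_0:=\J_{c_0A}y_0$ and $w_0:=(y_0-p_0)/c_0$. For $k\geq1$, obtain $(p_k,w_k,y_{k+1})$ from $(p_{k-1},w_{k-1},y_k)$ by \eqref{eq:method} with $c=c_k$. Then
\begin{align}\label{eq:upper}
(\forall N\geq1)\quad\norm{y_N-\bar x}\leq\frac{2}{c_0}\lr{\prod_{k=1}^{N-1}K(c_k)^{-1/2}}\norm{y_0-\bar x}.
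\end{align}
\end{theorem}

\begin{proof}
Set $F_k:=w_k-\ii(p_k-\bar x)$ and $D_k:=\norm{y_{k+1}-\bar x}^2+\Re\big(\mu(c_k)F_k^2\big)$. We have $\Re F_k^2\geq0$ and $\sigma(F_k)\geq0$. So, by \eqref{eq:omega}, $\Re(\nu F_k^2)$ is nondecreasing in $\Re\nu$ and in $\Im\nu$. Lemma~\ref{lem:coeff}(iii) and Lemma~\ref{lem:step} therefore give $\norm{y_{k+1}-\bar x}^2\leq D_k$ for all $k$, and $K(c_k)D_k\leq D_{k-1}$ for $k\geq1$. Expanding $y_0-\bar x=(p_0-\bar x)+c_0w_0$ and using Lemma~\ref{lem:coeff}(iii) again, we get
\begin{align*}
\norm{y_0-\bar x}^2=(1+c_0^2)\norm{y_1-\bar x}^2+\Re\big((c_0^2+\ii c_0)F_0^2\big)\geq\frac{c_0^2}{4}D_0.
\end{align*}
Together these inequalities prove \eqref{eq:upper}.
\end{proof}

\begin{remark}
Inequalities between consecutive resolvent evaluations also drive the accelerated proximal point method of Kim \cite{Kim2021}. Combining such inequalities into a quadratic Lyapunov function is standard; see, e.g., \cite{LRP2016}. As $c\downarrow0$, \eqref{eq:K-1} gives $K^{-1/2}=1-\frac{7\sqrt2}{18}c+O(c^2)$, whereas the factor in \eqref{eq:PN} is $1-\frac12c^2+O(c^4)$. Gains of this order under error bounds are known from restarted methods; see, e.g., \cite{AHLL2023}. We make no optimality claim for small $c$.
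\end{remark}

We now combine the two bounds. Set
\begin{align*}
Q_N:=\prod_{k=0}^{N-1}\frac{\alpha}{\sqrt{c_k^2+4\alpha^2}}\quad\text{and}\quad S_N:=\sum_{k=0}^{N-1}\frac{\alpha^4}{c_k^4}.
\end{align*}

\begin{theorem}\label{thm:main}
Suppose that $\HH$ is infinite-dimensional and that $(c_k)_{k\in\NN}$ is positive and nondecreasing. Then the following hold.
\begin{enumerate}
\item If $c_0\geq100\alpha$, then $\ee^{-21S_N}Q_N\leq E_N\leq3\ee^{9S_N}Q_N$ for every $N\geq1$.
\item If $\sum_{k\in\NN}c_k^{-4}<\infty$, then $0<\inf_NE_N/Q_N\leq\sup_NE_N/Q_N<\infty$.
\item If $c_k\equiv c\geq100\alpha$ and $t:=\alpha/c$, then both $\liminf_NE_N^{1/N}$ and $\limsup_NE_N^{1/N}$ are $t-2t^3+O(t^5)$, while $P_N^{1/N}=t-\frac12t^3+O(t^5)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $\alpha=1$. For $c\geq100$, elementary estimates and Lemma~\ref{lem:coeff}(iv) give
\begin{align}\label{eq:factors}
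\lr{c^2+4+\frac{41}{c^2}}^{-1/2}\geq\frac{\ee^{-21/c^4}}{\sqrt{c^2+4}},\qquad K(c)^{-1/2}\leq\frac{\ee^{9/c^4}}{\sqrt{c^2+4}},\qquad\frac2c\leq\frac3{\sqrt{c^2+4}}.
\end{align}

(i): Insert \eqref{eq:factors} in \eqref{eq:lower} and \eqref{eq:upper}.

(ii): Only finitely many $c_k$ are smaller than $100$. They change \eqref{eq:lower} and \eqref{eq:upper} by constant factors, and \eqref{eq:factors} applies to all other indices.

(iii): By (i), both limits lie between $\ee^{-21t^4}t/\sqrt{1+4t^2}$ and $\ee^{9t^4}t/\sqrt{1+4t^2}$.
\end{proof}

By Fact~\ref{fact:GPPA} and Example~\ref{ex:rotation}, we have $E_N\leq P_N$, and $P_N/E_N$ is the largest possible worst-case gain over generalized proximal point algorithms.

\begin{theorem}\label{thm:iff}
Suppose that $\HH$ is infinite-dimensional and that $(c_k)_{k\in\NN}$ is positive and nondecreasing. Then the following hold.
\begin{enumerate}
\item If $\sum_{k\in\NN}c_k^{-2}<\infty$, then $\inf_NE_N/P_N>0$. If in addition $c_0\geq100\alpha$, then
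\begin{align*}
(\forall N\in\NN)\quad\exp\Big(-2\alpha^2\sum_{k\in\NN}c_k^{-2}\Big)P_N\leq E_N\leq P_N.
\end{align*}
\item If $\sum_{k\in\NN}c_k^{-2}=\infty$, then $E_N/P_N\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $\alpha=1$.

(i): By Theorem~\ref{thm:lower}, $(E_N/P_N)^2\geq\prod_{k<N}(c_k^2+1)/(\bar c_k^{\,2}+5)$. All but finitely many $k$ satisfy $\bar c_k=c_k$, and for these the factor is at least $\exp(-4/c_k^2)$.

(ii): By Theorem~\ref{thm:upper},
\begin{align*}
\lr{\frac{E_N}{P_N}}^2\leq\frac{4(1+c_0^2)}{c_0^2}\prod_{k=1}^{N-1}\frac{1+c_k^2}{K(c_k)}.
\end{align*}
We apply Lemma~\ref{lem:coeff}(iv). If $(c_k)_{k\in\NN}$ is bounded, then the factors converge to a limit smaller than $1$. If $c_k\to\infty$, then they are eventually at most $1-2/c_k^2$. In both cases the product tends to $0$.
\end{proof}

\begin{example}
Let $\HH$ be infinite-dimensional and let $c_k=\alpha\sqrt{k+1}$. Then $P_N=1/\sqrt{(N+1)!}$ and $Q_N=\sqrt{24/(N+4)!}$. By Theorem~\ref{thm:main}(ii), the largest possible gain $P_N/E_N$ has exact order $N^{3/2}$.
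\end{example}

\begin{remark}
The optimality statements in \cite{GuYang2019,TaoYuan2018} say that the analysis of the fixed scheme \eqref{eq:GPPA} is tight. Theorems~\ref{thm:main} and~\ref{thm:iff} compare that scheme with all deterministic methods. The classical proximal point algorithm does not use $\alpha$, and when $\sum_kc_k^{-2}<\infty$ it stays within a constant factor of methods that do.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

We studied deterministic resolvent methods for the class $\MM_\alpha$ in infinite-dimensional Hilbert spaces, with nondecreasing regularization coefficients. For large $c_k$, the best factor $\alpha/\sqrt{c_k^2+\alpha^2}$ of generalized proximal point algorithms can be lowered to $\alpha/\sqrt{c_k^2+4\alpha^2}$ and no further, up to a relative error $O(\alpha^4/c_k^4)$ per step and one overall constant. The total gain is bounded exactly when $\sum_kc_k^{-2}<\infty$.

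Several questions remain. Our bounds do not match for small or moderate $c_k/\alpha$, and we did not try to optimize the threshold $100$. The lower bound does not cover randomized methods or spaces of fixed finite dimension. It does apply under metric subregularity with several zeros, but the proof of Theorem~\ref{thm:upper} needs a unique zero, so the constant $4$ may be smaller in that setting. It would also be useful to have a necessary and sufficient version of Corollary~\ref{cor:interp}.

\end{document}
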